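# Precision lower bounds for XNOR-nets++

Claude

*Autonomous unpublished manuscript*

**Abstract**

An XNOR-net++ multiplies each binary convolution by a real tensor of rank one. These scaling factors are few, and their cost is usually neglected. We ask how many bits they need. For $n\times n$ images and normalization by batch statistics, the worst-case answer is $2^{\Theta(n)}$. We prove three results. (1) For every $r\le n/216$, there is a rank-one Boolean threshold function whose integer representations of rank at most $r$ all need $2^{\Omega(n/r)}$ bits for some weight. (2) For any fixed depth, width and filter size, there is a task that a four-layer, one-channel XNOR-net++ solves perfectly, but on which no network of the given size with subexponential floating-point precision has accuracy above $1/2+1/n$. (3) On such a task, the PAC-Bayesian algorithm studied by Chee and Loustau has linear regret for exponentially many rounds.

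## 1 Introduction

Binarized networks replace most of the arithmetic of a convolutional network with bitwise operations (see [2]). Some real numbers are kept to limit the loss of accuracy. In [3] they are scaling factors computed from the weights and activations. In [4] they are learned, and the best variant uses one factor per channel, one per row and one per column. This rank-one form is the XNOR-net++. It describes the spatial scaling of an $n\times n$ feature map by $2n$ numbers instead of $n^2$. Chee and Loustau [1] put a sparsity prior on these numbers and state a regret bound in which each non-zero factor is charged a logarithmic penalty.

Counting parameters measures storage only if each parameter can be kept short. We therefore ask: *how many bits does a scaling factor need?* Rounding errors do not settle this, because one may retrain the network after quantization, or move to a larger one. A convincing lower bound has to hold against all these networks.

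The question leads to threshold functions. Batch normalization [5] compares each unit with the mean of its channel. After a rank-one scaling, this mean is a bilinear form in the row and column factors. Threshold functions with unrestricted weights need only polynomially many bits. We show that the rank constraint raises this to an exponential number, and that polynomial precision can require rank $\Omega(n/\log n)$. Thus the factorization that reduces the number of parameters can make their binary description exponentially longer.

We then extend the lower bound to networks of any fixed size, to floating-point numbers with unrestricted exponents, and to any accuracy noticeably better than chance. Finally we draw the consequence for online learning. Section 2 gives the setting and the earlier work, Section 3 the results, and Section 4 the proofs.

## 2 Context and notations

### 2.1 Binarized architecture

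The input is a mini-batch of $m$ one-channel images in $\{-1,1\}^{n\times n}$, with a label $y\in\{-1,1\}$. As in [1, Section 3.2], the network computes on each image $x$:

$$
\begin{aligned}
x_1&=w_1*x+b_1,\\
\mathcal B_l&=w_l^{\rm bin}\oplus\operatorname{sign}\circ\operatorname{BNorm}(x_{l-1}),\\
x_l(\nu,i,j)&=\mathcal B_l(\nu,i,j)\,\alpha_l(\nu)\beta_l(i)\gamma_l(j),\qquad 2\le l\le L-1,\\
g_{\mathbf w}(x)&=\operatorname{softmax}(w_Lx_{L-1}+b_L).
\end{aligned}
$$

The first layer is a real convolution, and the last is real and fully connected. The symbol $\oplus$ denotes convolution with weights $\pm1$, the index $\nu$ runs over channels, and $\alpha_l,\beta_l,\gamma_l$ are non-negative. Convolutions have stride one and zero padding, so all feature maps are $n\times n$. An *$(L,N,F)$-net* has $L\ge4$ layers, at most $N$ channels per layer, and square filters of odd side at most $F$.

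BNorm subtracts the mean $\mu_{l,\nu}$ of a channel over all images and positions, then divides by a positive number. It has no learned parameter, in agreement with the parameter list of [1]. We set $\operatorname{sign}(0)=-1$. The *activation* of a unit is therefore $\operatorname{sign}(x_l(\nu,i,j)-\mu_{l,\nu})$. We call the entries of $\beta_l,\gamma_l$, for $2\le l\le L-2$, the *inner factors*.

The loss $\mathcal H$ is the cross-entropy averaged over the batch. The *accuracy* is the expected fraction of images on which the label gets probability above $1/2$.

### 2.2 Bit length of threshold functions

A *$B$-bit float* is a number $u2^e$ with $u,e\in\mathbb Z$ and $|u|\le2^B$. The exponent is unrestricted. For matrices, $\langle W,X\rangle=\sum W_{ij}X_{ij}$, and $\|W\|_\infty$ is the largest absolute value of an entry.

Every threshold function on $\{-1,1\}^{n\times n}$ has integer weights of $O(n^2\log n)$ bits [6], and Håstad [7] proved that this is sharp. Approximate representations are studied in [8].

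Exponential bit lengths are known for order types [9], disk and segment graphs [10], and dot product graphs [11]. These works are the closest to ours. They encode repeated squaring, an idea that we also use. Their lower bounds concern representations in the original dimension, whereas we must allow a much larger rank. Rank minimization is complete for the existential theory of the reals [12], and [13] proves the hardness of distinguishing rank one from larger rank. These two results concern computational complexity and do not give a trade-off between rank and bit length.

### 2.3 Online learning with Gibbs measures

Let $\mathcal W(R)$ be the set of networks whose real parameters lie in $[-R,R]$, and let $\mathcal H_t(\mathbf w)$ be the loss on the $t$-th batch. The procedure of [1], which comes from Audibert [14], is the following.

> **Algorithm 1.** Choose a prior $\pi$ and $\lambda>0$, and set $h_0=0$. At round $t$:
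>
> 1. draw $\hat{\mathbf w}_t$ from $d\pi_t\propto e^{-\lambda h_{t-1}}d\pi$ and predict with it;
> 2. set $h_t(\mathbf w)=h_{t-1}(\mathbf w)+\mathcal H_t(\mathbf w)+\frac\lambda2\big(\mathcal H_t(\mathbf w)-\mathcal H_t(\hat{\mathbf w}_t)\big)^2$.

In [1], the scaling factors are independent under $\pi$, with density proportional to $(1+w/\tau)^{-4}$ on $[0,R]$. This density is at most $3/\tau+3/R$.

## 3 Precision bounds for rank-one scaling factors

### 3.1 Precision bound for a single threshold unit

**Theorem 3.1.** *Let $n$ be large enough and $1\le r\le n/216$. There are $\beta,\gamma\in\mathbb R_+^n$, with $\beta^\top X\gamma\ne0$ on $\{-1,1\}^{n\times n}$, that have the following property. If an integer matrix $W$ of rank at most $r$ and a real $\theta$ satisfy*

$$\operatorname{sign}(\langle W,X\rangle-\theta)=\operatorname{sign}(\beta^\top X\gamma)\quad\text{for all }X\in\{-1,1\}^{n\times n},$$

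*then*

$$\log_2\|W\|_\infty\ge2^{\,n/(216r)}.$$

*Conversely, whenever $\beta^\top X\gamma$ does not vanish on the cube, its sign has an integer representation of rank one with $\log_2\|W\|_\infty\le2^{O(n)}$.*

**Remark 1.** For bounded rank, the worst-case bit length is thus $2^{\Theta(n)}$. At the other end, for any polynomial budget $B(n)$, some rank-one function needs rank $\Omega(n/\log n)$ when the weights are $B(n)$-bit integers. Rank $n$ and $O(n^2\log n)$ bits always suffice [6], so this is within a factor $O(\log n)$ of the best possible. We do not know whether $2^{\Theta(n/r)}$ is the right order in between.

### 3.2 Application to XNOR-nets++

Theorem 3.1 does not cover deep networks. The activations of one layer can mask the scaling of the next, which produces linear forms of full rank. The next result shows that this does not help.

**Theorem 3.2.** *Fix $(L,N,F)$. There are $c,C>0$ such that, for $n$ large enough and every even $m\ge n^C$, some distribution $\mathcal D$ of labelled batches satisfies the following.*

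*(i) A $(4,1,1)$-net in $\mathcal W(1)$, whose parameters are $2^{O(n)}$-bit floats, has accuracy $1$ and loss at most $e^{-n}$ on every batch in the support of $\mathcal D$.*

*(ii) Every $(L,N,F)$-net whose inner factors are $2^{cn}$-bit floats has accuracy at most $\frac12+\frac1n$. Its other real parameters may be arbitrary.*

*Conversely, for all $n$ and $m$:*

*(iii) Fix the zero pattern of the inner factors of an $(L,N,F)$-net. For almost all values of the non-zero ones, they can be replaced by floats of $2^{O(n)}\log(2mNF)$ bits without changing the output on any batch.*

**Remark 2.** This is an asymptotic worst-case result, and $c$ is very small. The images in a batch from $\mathcal D$ are dependent, and $C$ depends on the architecture. The use of batch statistics is essential to the construction. We make no claim about statistics frozen after training, or about natural images.

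### 3.3 Application to sparsity regret bounds

**Theorem 3.3.** *Fix $R\ge1$ and consider $(4,1,1)$-nets. There are $c,C>0$ such that the following holds for $n$ large enough and even $m\ge n^C$. Let $\pi$ be a prior on $\mathcal W(R)$ under which the inner factors are independent, with densities at most $\exp(2^{cn})$. For all $\lambda,T\le2^{cn}$, there is a deterministic sequence of labelled batches on which Algorithm 1 satisfies*

$$\sum_{t=1}^T\mathbb E\,\mathcal H_t(\hat{\mathbf w}_t)-\inf_{\mathbf w\in\mathcal W(R)}\sum_{t=1}^T\mathcal H_t(\mathbf w)\ge\frac T2 .$$

**Remark 3.** This covers the prior of [1] with $\lambda=\tau=T^{-1/2}$. The penalty term in [1, Theorem 3.2] is then at most $\operatorname{poly}(n)\sqrt T\log T$. That theorem also has a residual of order $\sqrt T$, whose dependence on $n$ is not specified. Taking $T=\lfloor2^{cn}\rfloor$ shows that any valid constant in this residual is at least exponential in $n$, even for binary images.

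**Remark 4.** The obstruction comes from the prior. The second-layer activations of a $(4,1,1)$-net are decided by the signs of at most $2n^2(m+1)^{n^2}$ quadratic polynomials in $2n$ variables. Warren's bound [15] leaves $2^{O(n^3\log m)}$ sign patterns. The first-layer activations depend only on the sign of $w_1$, and the loss is Lipschitz in the real parameters of the last two layers. Take a uniform prior on representatives of the activation maps, times a grid for those parameters. Then [14, Theorem 4.6] gives regret $\operatorname{poly}(n,\log m)\sqrt{T\log T}$.

## 4 Proofs

All the upper bounds on bit length come from the following result.

**Theorem 4.1** ([16, Theorem 4.1.2]). *Let a non-empty subset of $\mathbb R^p$ be defined by finitely many strict polynomial inequalities of degree at most $2$, with integer coefficients of at most $\ell$ bits. Then it contains a rational point whose numerators and denominators have at most $\ell\,2^{O(p)}$ bits.*

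### 4.1 Proof of Theorem 3.1

#### 4.1.1 Repeated squaring in rank $r$

A Hankel matrix of low rank yields a linear recurrence. Passing to every second term of a sequence squares the roots of its recurrence, as in Graeffe's method. The difficulty is that our recurrences are approximate, so roots may merge, cancel or appear from one scale to the next. We follow instead the part of the first term that is carried by the roots inside a circle, which we express by Hermite's interpolation formula.

For a polynomial $p=\sum_jp^{(j)}x^j$, write $\|p\|_\rho=\sum_j|p^{(j)}|\rho^j$.

**Lemma 4.2.** *Let $r,k\ge1$ and $\delta\ge0$, and let $f$ be a real function on $\{2^li:0\le l\le k,\ 0\le i<4r\}$. Define linear forms on polynomials of degree less than $4r$ by $\Lambda_l(x^i)=f(2^li)$. Suppose that $p_0=x-8$ and non-zero polynomials $p_1,\dots,p_k$ of degree at most $r$ satisfy*

$$|\Lambda_l(x^ip_l)|\le\delta\|p_l\|_1\qquad(0\le l\le k,\ 0\le i<3r).$$

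*Then, with $H=\max_{1\le j\le r}|f(2^kj)|$,*

$$|f(0)|\le5k\,e^{20r}\delta+3e^{10r-2^k}H .$$

*Proof.* Let $\rho\ge2$, and let $p$ have no root on the circle $|z|=\rho$. Factoring $p$ gives

$$1\le\kappa(p,\rho):=\frac{\|p\|_\rho}{\min_{|z|=\rho}|p(z)|}\le\prod_{p(\zeta)=0}\frac{\rho+|\zeta|}{\big|\rho-|\zeta|\big|},\tag{1}$$

where roots are counted with multiplicity. The quantity $\kappa$ is submultiplicative in $p$ and unchanged by $x\mapsto-x$. It also satisfies $\kappa(p(x^2),\rho)=\kappa(p,\rho^2)$. Define

$$D_p(z,x)=\frac z{z-x}\Big(1-\frac{p(x)}{p(z)}\Big)=\frac1{p(z)}\sum_{i<\deg p}x^i\sum_{j>i}p^{(j)}z^{j-i},$$

and let $\Pi_{p,\rho}(x)$ be its average over $|z|=\rho$. On this circle, the coefficient of $x^i$ in $D_p$ has modulus at most $\kappa(p,\rho)\rho^{-i}$.

We use two identities. The first is $D_{pq}-D_p=\frac{p(x)}{p(z)}D_q$. If $\deg q\le3r$ and $p_lq$ has no root on the circle, it gives

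$$\big|\Lambda_l(\Pi_{p_lq,\rho})-\Lambda_l(\Pi_{p_l,\rho})\big|\le2\delta\,\kappa(p_l,\rho)\,\kappa(q,\rho).\tag{2}$$

The second is $\frac12\big(\frac z{z-x}+\frac z{z+x}\big)=\frac{z^2}{z^2-x^2}$. Pairing $z$ with $-z$ in the average, it gives

$$\Pi_{p(x^2),\rho}(x)=\Pi_{p,\rho^2}(x^2).\tag{3}$$

*Choice of the circles.* For $v\in[1,2]$, put $\rho_l=\exp(2^lv)$ and $\kappa_l=\kappa(p_l,\rho_l)$. A non-zero root $\zeta$ contributes the factor $\coth\frac12\big|2^lv-\ln|\zeta|\big|$ to (1), and a zero root contributes $1$. Since $\int_{\mathbb R}\ln\coth(|t|/2)\,dt=\pi^2/2$,

$$\int_1^2\sum_{l=0}^k\ln\kappa_l\,dv\le r\,\frac{\pi^2}2\sum_{l\ge0}2^{-l}<10r .$$

Fix $v$ such that $\prod_l\kappa_l\le e^{10r}$, and set $\Phi_l=\Lambda_l(\Pi_{p_l,\rho_l})$.

*First scale.* We have $D_{p_0}=z/(z-8)$ and $\rho_0\le e^2<8$. Hence $\Phi_0=0$.

*From one scale to the next.* Define $\tilde p$ by $\tilde p(x^2)=p_l(x)p_l(-x)$, and put $U=\tilde p\,p_{l+1}$. By (3),

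$$\Lambda_l(\Pi_{U(x^2),\rho_l})=\Lambda_{l+1}(\Pi_{U,\rho_{l+1}}).$$

By (2) with $q=p_l(-x)p_{l+1}(x^2)$, the left side is within $2\delta\kappa_l^2\kappa_{l+1}$ of $\Phi_l$. By (2) at scale $l+1$ with $q=\tilde p$, the right side is within the same amount of $\Phi_{l+1}$. Summing over $l$ gives $|\Phi_k|\le4ke^{20r}\delta$.

*Last scale.* The constant coefficient of $D_{p_k}(z,\cdot)$ is $1-p_k(0)/p_k(z)$. The other coefficients contribute at most $2\kappa_kH/\rho_k$ to $\Phi_k$. The hypothesis with $i=0$ gives

$$|p_k(0)f(0)|\le(\delta+H/\rho_k)\|p_k\|_{\rho_k}.$$

Hence $|\Phi_k-f(0)|\le\kappa_k(\delta+3H/\rho_k)$. We conclude with $\kappa_k\le e^{10r}$ and $\rho_k\ge e^{2^k}$. ∎

#### 4.1.2 The hard distribution

Let $n_0\le s$, $k\ge1$ and $3r(k+1)\le n_0$. We name some parts of a variable $2s\times2s$ matrix $W$. Inside each part, indices start from $0$.

- The upper left $s\times s$ block is the *ruler*. Its entry $(i,j)$ is denoted $W_{(i+sj)}$.
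- The lower right $s\times s$ block is $Y$. The upper left $n_0\times n_0$ corner of $Y$ is the *core* $A$.
- The core contains blocks $A^0,\dots,A^k$ of size $3r\times(r+1)$, on disjoint rows and disjoint columns. Cell $(i,j)$ of $A^l$ has *exponent* $2^l(i+j)$. For each exponent $e$, list its cells in some order, and let $f(e)$ be the entry in the first one.

A *check* is one of the following integer linear forms in $W$. We identify it with its matrix of coefficients $Q$.

- **(Q1)** The forms $W_{(t+1)}-2W_{(t)}$ for $0\le t<s^2-1$, and $f(0)-W_{(s^2-1)}$.
- **(Q2)** The differences of consecutive entries in each list, and $f(i+1)-8f(i)$ for $0\le i<3r$.

All checks vanish on a positive rank-one matrix $W^*=\beta^*\gamma^{*\top}$ with $W^*_{(0)}=1$. Indeed, put $\Omega=2^{s^2-1}$. Give the ruler the row factors $2^i$ and the column factors $2^{sj}$. Give $A^l$ the row factors $\Omega\,8^{2^li}$ and the column factors $8^{2^lj}$. Set the remaining factors to $1$.

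Let $E$ be the matrix with $\langle W,E\rangle=W_{(0)}$. Draw a uniform sign $y$ and, independently for each check, a uniform $\sigma_Q\in\{1,\dots,M\}$. Put

$$Z=\sum_Q\sigma_QQ,\qquad S=Z+yE.\tag{4}$$

Then $\langle W^*,S\rangle=y$. We say that $W$ *passes* if $W_{(0)}\ne0$ and $|\langle W,Q\rangle|\le|W_{(0)}|/2$ for every check. This is invariant under multiplication by a non-zero real. The next lemma holds for any finite family of checks.

**Lemma 4.3.** *If $W$ does not pass, then for every $\theta$,*

$$\mathbb P\big[\operatorname{sign}(\langle W,Z+E\rangle-\theta)\ne\operatorname{sign}(\langle W,Z-E\rangle-\theta)\big]\le4/M .$$

*Proof.* The event is empty if $W_{(0)}=0$. Otherwise it implies $|\langle W,Z\rangle-\theta|\le|W_{(0)}|$. Take a check with $|\langle W,Q\rangle|>|W_{(0)}|/2$. Once the other coefficients are fixed, at most four values of $\sigma_Q$ satisfy this inequality. ∎

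**Lemma 4.4.** *Let $s$ be large enough and $s^2\le\delta\le2^{s^2/2}$. Suppose that $W$ passes, that $W_{(0)}=1$, and that $A$ is entrywise within $\delta/2$ of a matrix of rank at most $r$. Then $H=\max_{1\le j\le r}|f(2^kj)|\ge\delta e^{2^k}$.*

*Proof.* By (Q1), $W_{(t+1)}-\frac12\ge2(W_{(t)}-\frac12)$, so $f(0)\ge2^{s^2-2}$. By (Q2), the Hankel matrix $[f(2^l(i+j))]_{i<3r,\,j\le r}$ is within $s^2/2$ of $A^l$. It is therefore within $\delta$ of a matrix with $r+1$ columns and rank at most $r$. For $l\ge1$, a non-zero kernel vector of that matrix gives the polynomial $p_l$ of Lemma 4.2. The condition on $p_0$ follows from (Q2). Since $k,r\le s$,

$$2^{s^2-2}\le5se^{20s}\delta+3e^{10s}He^{-2^k}.$$

For large $s$, this is impossible if $He^{-2^k}<\delta$. ∎

#### 4.1.3 End of the proof

Take $s=n_0=\lfloor n/24\rfloor$, $M=5$ and $k=\lfloor s/(3r)\rfloor-1$. Then $k\ge n/(72r)-2\ge n/(216r)$. The absolute coefficients of any cell, summed over all checks, total at most $12$. Hence $\|S\|_\infty\le61$.

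Split the first $24s$ rows and columns of $X$ into groups of $12$. Define $\beta,\gamma$ by repeating each entry of $\beta^*,\gamma^*$ over its group, with zeros elsewhere. For each possible $S$, let $\mathcal X_S$ be the set of sign matrices whose $12\times12$ block sums equal $2S$. It is non-empty because $122\le144$, and $\beta^\top X\gamma=2y$ on it. A small generic positive perturbation of $\beta,\gamma$ preserves these signs and removes all zeros on the cube.

Let $(W,\theta)$ be as in the theorem, and let $\bar W$ be the matrix of block sums of $W$. It is an integer matrix of rank at most $r$. By symmetry, the average of $\langle W,X\rangle$ over $\mathcal X_S$ is $\langle\bar W,S\rangle/72$. Therefore $\operatorname{sign}(\langle\bar W,S\rangle-72\theta)=y$ for every $S$, and $\bar W$ passes by Lemma 4.3. Since $|\bar W_{(0)}|\ge1$, Lemma 4.4 applied to $\bar W/\bar W_{(0)}$ gives

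$$144\|W\|_\infty\ge\|\bar W\|_\infty\ge s^2e^{2^k}.$$

This proves the lower bound. For the converse, apply Theorem 4.1 to the sign conditions on $\beta^\top X\gamma$, in the $2n$ variables $(\beta,\gamma)$, and clear denominators. ∎

### 4.2 Proof of Theorem 3.2

We fix the parameters

$$a=LF,\qquad r=2a+1,\qquad J=LN(2NF^2+1)(4a+1)^2,$$

$$s=\Big\lfloor\frac n{9a}\Big\rfloor,\qquad n_0=\lfloor2^{-J}s\rfloor,\qquad k=\Big\lfloor\frac{n_0}{6r}\Big\rfloor,\qquad M=4n(2n^2+1)^{LN}.$$

Thus $r$ is a constant and $k=\Theta(n)$. The letters $K,K_1,K_2$ denote constants that do not depend on $n$, $m$ or $B$.

#### 4.2.1 Two more families of checks

The first family forces an irrational ratio, so that large exponents cannot replace long significands. Put $d=r+1$. For $\xi\in\mathbb R^d$, let

$$\Gamma(\xi)_{ij}=2^{\lfloor(i+j)/d\rfloor}\,\xi_{(i+j)\bmod d}\qquad(0\le i,j<d).$$

For large $n$, the core has room for $r$ more blocks $G^1,\dots,G^r$ of size $d\times d$, each on its own rows and columns. Let $\xi^t$ be the first column of $G^t$.

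- **(Q3)** The forms $\xi^t_0-f(2^kt)$ and the entries of $G^t-\Gamma(\xi^t)$, for $1\le t\le r$.

They vanish on $W^*$ if we give $G^t$ the row factors $\Omega\,8^{2^kt}2^{i/d}$ and the column factors $2^{j/d}$.

The second family lets any large submatrix of $Y$ determine the core. Codes play a similar role in matrix rigidity (see [17]). Take a prime between $s$ and $2s$, and an $s\times n_0$ Vandermonde matrix with distinct nodes modulo this prime. Multiply it on the right by the inverse of its top square, and lift the result to a matrix $P$ with entries in $\{0,\dots,2s\}$. The top square of $P$ is the identity, and any $n_0$ rows of $P$ have a non-zero integer determinant.

- **(Q4)** The entries of $Y-PAP^\top$.

They vanish on $W^*$ if the factors of $Y$ are obtained by applying $P$ to those of the core. These factors remain positive. From now on, (4) and the word "passes" refer to (Q1)–(Q4).

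The next lemma uses the gap argument familiar from lacunary polynomials (see [18]).

**Lemma 4.5.** *Let $\xi\in\mathbb R^d$ be non-zero, and let each coordinate be a sum of $r^2$ floats of $B\ge1$ bits. Then $|\det\Gamma(\xi)|\ge2^{-KB}\|\xi\|_\infty^d$.*

*Proof.* The function $\mathcal N=\det\Gamma$ is a homogeneous integer polynomial of degree $d$. It has no rational zero other than $0$. Indeed, a non-zero rational vector $\eta$ defines a non-zero $\mathbb Q$-linear form $\psi$ on the field $\mathbb Q(2^{1/d})$ by $\psi(2^{i/d})=\eta_i$. Then $\Gamma(\eta)$ is the matrix of the non-degenerate form $(u,v)\mapsto\psi(uv)$.

Write $\xi$ as a sum of at most $dr^2$ terms $2^{-e_j}v_j$, with $v_j\in\mathbb Z^d$, $\|v_j\|_\infty\le2^B$ and $e_1\le e_2\le\cdots$. Delete the longest initial segment whose sum is zero, renumber, and rescale so that $e_1=0$. Every partial sum $\xi_{\le j}$ is now a non-zero point of $2^{-e_j}\mathbb Z^d$. These sums all have norm at most $dr^22^B$. Hence

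$$|\mathcal N(\xi_{\le j})|\ge2^{-de_j},\qquad|\mathcal N(\xi)-\mathcal N(\xi_{\le j})|\le2^{K_1B-e_{j+1}},$$

where $e_{j+1}=\infty$ after the last term. Take the first $j$ with $e_{j+1}>de_j+K_1B+1$. By minimality, $e_j\le K_2B$. We get $|\mathcal N(\xi)|\ge2^{-dK_2B-1}$, and $\|\xi\|_\infty\le dr^22^B$ concludes. ∎

**Lemma 4.6.** *Let $n$ be large. Suppose that $W$ passes and that $Y$ has an $n_0\times n_0$ submatrix of rank at most $r$. Then:*

*(a) $0<|W_{(0)}|\le e^{-2^k}\|W\|_\infty$;*

*(b) if every entry of $W$ is a sum of $r^2$ floats of $B\ge1$ bits, then $B\ge2^k/K$.*

*Proof.* Divide $W$ by $W_{(0)}$, and put $\delta=2^{s^2/2}$. Let $I$ and $I'$ be the rows and columns of the submatrix, and let $P_I,P_{I'}$ be the corresponding sets of rows of $P$. By Cramer's rule, their inverses have entries at most $s!(2s)^s$ in absolute value. By (Q4),

$$\|A-P_I^{-1}Y_{I,I'}P_{I'}^{-\top}\|_\infty\le s^2\big(s!(2s)^s\big)^2\le\delta/2 .$$

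Lemma 4.4 gives $H\ge\delta e^{2^k}$, which proves (a).

Choose $t$ with $|f(2^kt)|=H$, and put $\xi=\xi^t$. By (Q3), we have $\|\xi\|_\infty\ge H/2\ge\delta$, and $\Gamma(\xi)$ is within $\delta$ of a matrix of rank at most $r<d$. Thus

$$\frac{|\det\Gamma(\xi)|}{\|\xi\|_\infty^d}\le\frac{K_1\delta}{\|\xi\|_\infty}\le2K_1e^{-2^k}.$$

The left side does not depend on the normalization of $W$. Lemma 4.5 now gives (b). ∎

#### 4.2.2 The task and its solution

Put $z_i=3ai$ for $1\le i\le2s$, and call the pixels $(z_i,z_j)$ *active*. The window of radius $2a$ around an active pixel, in the sup-distance, lies inside the image and contains no other active pixel.

To sample from $\mathcal D$, draw $(S,y)$ from (4). Set the pixel $(z_i,z_j)$ to $+1$ in the first $m/2+S_{ij}$ images and to $-1$ in the others. Set all inactive pixels to $+1$. There are $O(s^2)$ checks, with coefficients $O(s^2)$. So $\|S\|_\infty=O(s^4M)<m/2$ for a suitable $C$, and the batch is well defined.

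We prove (i). The strict inequalities $\beta>0$, $\gamma>0$ and $y\,\beta^\top S\gamma>0$, for all possible $(S,y)$, hold at $(\beta^*,\gamma^*)$. By Theorem 4.1 and homogeneity, they hold at a point of $(0,1]^{4s}$ whose coordinates are $2^{O(n)}$-bit floats. Use these coordinates for $\beta_2,\gamma_2$ on the active rows and columns, and put zeros elsewhere. Set $w_1=1$ and $b_1=0$, and set all binary weights and all other scaling factors to $1$.

The batch contains both signs, so the first-layer activations reproduce the images. The mean of the second layer is $2\beta^\top S\gamma/(mn^2)$, which has sign $y$. Every inactive position has $x_2=0$, hence $x_3=-y$. Give class $+1$ the logit $-\sum x_3$, summed over the inactive positions, and give class $-1$ the logit $0$. There are at least $n$ such positions, which proves (i).

#### 4.2.3 What a network can see

Consider any $(L,N,F)$-net and any batch in the support of $\mathcal D$. Let $x^+$ and $x^-$ be the two images whose active pixels are all $+1$, respectively all $-1$, and whose inactive pixels are $+1$. Run them through the network *using the means of the batch*. Their activations in layers $1,\dots,L-2$ form the *transcript* of the batch.

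When the means are held fixed, a unit of layer $l\le L-1$ depends only on the pixels within distance $a$ of it. At most one of these is active. On each image of the batch, the unit therefore takes its value on $x^+$ or its value on $x^-$, according to that pixel. This has two consequences.

First, the output on an image is determined by that image and the transcript.

Second, the transcript of the layers before $l$ determines the values $x_l^\pm$, and

$$\mu_{l,\nu}=\theta_0+\frac{\langle\Delta,S\rangle}{mn^2},\qquad\Delta_{ij}=\sum_{|u|,|v|\le a}(x_l^+-x_l^-)(\nu,z_i+u,z_j+v).\tag{5}$$

Here $\theta_0$ is the spatial average of $(x_l^++x_l^-)/2$ in channel $\nu$. For $l=1$, the matrix $\Delta$ is constant, so it does not pass, by (Q1). For $2\le l\le L-2$, we have $\Delta=\alpha_l(\nu)W$, where

$$W_{ij}=\sum_{|u|,|v|\le a}\phi_{ij}(u,v)\,\beta_l(z_i+u)\,\gamma_l(z_j+v).\tag{6}$$

The coefficient $\phi_{ij}(u,v)=(\mathcal B_l^+-\mathcal B_l^-)(\nu,z_i+u,z_j+v)$ is an integer of absolute value at most $2NF^2$. We call the matrices (6), over all $l$, $\nu$ and batches in the support, the *probes* of the network.

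A probe may have full rank, since $\phi_{ij}$ depends on $(i,j)$. We remove this dependence on a large rectangle, by an elementary case of the argument for semi-algebraic relations in [19].

**Lemma 4.7.** *The block $Y$ of every probe has an $n_0\times n_0$ submatrix of rank at most $r$.*

*Proof.* Fix a batch that produces the probe, at layer $l$. Consider the following predicates of $(i,j)$:

$$b\,\alpha_{l'}(\nu')\,\beta_{l'}(z_i+u)\,\gamma_{l'}(z_j+v)>\mu_{l',\nu'},$$

where $2\le l'<l$, $\nu'$ is a channel, $b$ is an integer with $|b|\le NF^2$, and $|u|,|v|\le2a$. There are at most $J$ of them.

Their truth values determine $\phi_{ij}$. Indeed, each of $x^\pm$ looks the same in all the windows of radius $2a$, and the first layer commutes with translations. At each later layer, the previous activations determine the integers $\mathcal B^\pm_{l'}$, and the predicates turn these into activations. The window shrinks by at most $F$ per layer, so its radius stays at least $a$.

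Each predicate is monotone in a product $\beta'_i\gamma'_j$ of non-negative numbers. On any rectangle, split the rows at a median of $\beta'$ and the columns at a median of $\gamma'$. Whatever value the predicate takes at the product of the medians, it keeps this value either where both factors are at least their medians, or where both are at most their medians. We can thus make it constant while keeping at least half of the rows and half of the columns.

Doing so for all predicates leaves at least $2^{-J}s\ge n_0$ rows and columns of $Y$, on which $\phi_{ij}$ does not depend on $(i,j)$. Grouping (6) by $u$ writes this submatrix as a sum of $2a+1=r$ matrices of rank at most one. ∎

**Lemma 4.8.** *If no probe of a network passes, its accuracy under $\mathcal D$ is at most $\frac12+\frac1n$, and its expected loss is at least $(1-\frac2n)\ln2$.*

*Proof.* Read the transcript one channel at a time, in the order of the layers. Each step compares a mean (5) with at most $2n^2$ numbers that are already determined, so it has at most $2n^2+1$ outcomes. The transcript is therefore computed from $S$ by a decision tree with at most $(2n^2+1)^{LN}$ threshold tests in total. No test has a weight matrix that passes.

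By Lemma 4.3 and the choice of $M$, with probability at least $1-1/n$ no test in the tree separates $Z+E$ from $Z-E$. The two corresponding batches then have the same transcript. They also agree on $m-2$ images, each of which gets the same output under both labels. Such an image is classified correctly for at most one label, and its loss averaged over $y$ is at least $\ln2$. The expected fraction of these images is at least $1-\frac1n-\frac2m\ge1-\frac2n$. ∎

#### 4.2.4 End of the proof

Suppose that the inner factors are $B$-bit floats. By (6), each entry of a probe is a sum of $r^2$ floats of $2B+\lceil\log_2(2NF^2)\rceil$ bits. If a probe passes, Lemmas 4.7 and 4.6(b) give $B\ge2^k/K$ for large $n$. Since $k=\Theta(n)$, this fails when $B\le2^{cn}$ and $c$ is small enough. Lemma 4.8 then proves (ii).

For (iii), fix an inner layer $l$. Each of its activations is the sign of $\alpha_l(\nu)$ times a polynomial

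$$mn^2b\,\beta_l(i)\gamma_l(j)-\beta_l^\top\Sigma\,\gamma_l ,$$

where $b$ and the entries of $\Sigma$ are integers, $|b|\le NF^2$ and $\|\Sigma\|_\infty\le mNF^2$. Restrict these finitely many polynomials to the non-zero factors. For almost all values of these factors, those polynomials that are not identically zero do not vanish. Apply Theorem 4.1 to their signs and to the positivity of the factors, and clear denominators by homogeneity. The new factors have $2^{O(n)}\log(2mNF)$ bits and give the same activations. Doing this in every inner layer leaves the output unchanged. ∎

### 4.3 Proof of Theorem 3.3

We use the construction of Section 4.2 with $(L,N,F)=(4,1,1)$. Constants may now depend on $R$. Let $\mathcal P\subset\mathcal W(R)$ be the set of networks that have a passing probe, and let $\bar\pi=\exp(2^{cn})$ be the bound on the densities.

By Lemmas 4.7 and 4.6(a), a passing probe satisfies $0<|W_{(0)}|\le\varepsilon$, where $\varepsilon=Ke^{-2^k}$. By (6), $W_{(0)}$ is then the value of a non-zero integer bilinear form in $(\beta_2,\gamma_2)$, taken from a fixed list of bounded length.

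Write such a form as $\beta_2(i)\psi(\gamma_2)$ plus terms without $\beta_2(i)$, where $\psi$ is a non-zero integer linear form. The event $|\psi(\gamma_2)|\le\sqrt\varepsilon$ has probability at most $2\bar\pi\sqrt\varepsilon$. Outside this event, given the other factors, the form is at most $\varepsilon$ in absolute value only for $\beta_2(i)$ in an interval of length $2\sqrt\varepsilon$. Hence

$$\pi(\mathcal P)\le K_1\exp(2^{cn}-2^{k-1}).$$

On $\mathcal W(R)$ the loss is $O(n^2)$. For $\lambda,T\le2^{cn}$, it follows that $0\le\lambda h_t\le K_2n^42^{3cn}$ for all $t\le T$. Whatever the history,

$$\pi_t(\mathcal P)\le K_1\exp\big(K_2n^42^{3cn}+2^{cn}-2^{k-1}\big)\le\frac1n,$$

provided that $c$ is small enough and $n$ is large.

Now draw the labelled batches independently from $\mathcal D$. The network $\hat{\mathbf w}_t$ is independent of the $t$-th batch and its label. By Lemma 4.8, its expected loss is at least $(1-\frac1n)(1-\frac2n)\ln2$. The network of Theorem 3.2(i) loses at most $e^{-n}$ per round. The expected regret is thus at least $T/2$ for large $n$, and the same bound holds for at least one realization of the sequence. ∎
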